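# A short proof of the spectral properties of Gibbs samplers for Bayesian regression with lasso-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian group lasso, sparse group lasso and fused lasso can each be computed with a two-block Gibbs sampler (2BG) or a three-block Gibbs sampler (3BG). Jin and Tan (2019) proved that the 2BG chains are geometrically ergodic and that the 3BG operators are not Hilbert–Schmidt. For the first two models, they also proved that the 2BG operator is trace-class if the prior on the variance has a positive scale parameter. We derive all of these results, for the three models at once, from one elementary fact: the penalized residual sum of squares divided by the variance has a chi-squared posterior distribution. No determinant, matrix inverse or Bessel function has to be estimated. The argument also gives stronger conclusions. The 2BG operator is trace-class in all the cases that Jin and Tan left open, with an explicit bound on the trace, and the 3BG operator is not compact.

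## 1 Introduction

In linear regression with many covariates, a prior that decays exponentially in a norm of the coefficient vector is a common way to shrink the estimates. The $\ell_1$ norm gives the Bayesian lasso (Park and Casella, 2008). Norms that reflect a grouping or an ordering of the covariates give the Bayesian group lasso, sparse group lasso and fused lasso (Kyung et al., 2010; Xu and Ghosh, 2015). These priors are scale mixtures of normals, so the posterior can be explored by updating the latent scales, the variance $\sigma^2$ and the coefficients $\beta$ one after another. This is the three-block Gibbs sampler (3BG), whose geometric ergodicity was studied by Khare and Hobert (2013) and Vats (2017).

Rajaratnam et al. (2018) introduced the two-block Gibbs sampler (2BG), which draws $(\beta,\sigma^2)$ jointly. For the Bayesian lasso, they showed that its Markov operator is trace-class and that the three-block operator is not Hilbert–Schmidt. Jin and Tan (2019) took up the three structured models, with an Inverse-Gamma$(\alpha,\xi)$ prior on $\sigma^2$. Their Theorems 1–3, one for each model, make the following assertions.

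1. For the group lasso and the sparse group lasso, the 2BG operator is trace-class when $\alpha\ge0$ and $\xi>0$.
2. For all three models and all $\alpha,\xi\ge0$, the 2BG chain is geometrically ergodic.
3. For all three models and all $\alpha,\xi\ge0$, the 3BG operator is not Hilbert–Schmidt.

They left open whether the first assertion holds when $\xi=0$, the value used in their simulations, and whether it holds for the fused lasso.

Trace-class proofs in this area usually write out the conditional densities and estimate their factors. For the Normal-Gamma family, which contains the lasso, Zhang and Khare (2018) bound a determinant, expand the bound over the $2^p$ subsets of coordinates, and control ratios of Bessel functions. A last integration over $\sigma^2$ then produces a negative power of $\xi$. Trace-class results for other models appear in Pal et al. (2017), Awadelkarim et al. (2026) and Hamura (2026). In a different direction, Lee and Zhang (2024) and Cui and Qin (2025) obtain quantitative convergence bounds for lasso samplers.

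We avoid writing out the density of $(\beta,\sigma^2)$ given the latent scales. The trace is an integral of expectations under this density, and one quadratic inequality bounds each expectation by a value of the chi-squared moment generating function. The mean of the same chi-squared variable gives a drift condition. Its role in the 3BG update shows that large values of $\sigma^2$ persist with probability bounded away from zero, which rules out compactness. Each argument takes a few lines, and none splits into cases according to the model or the hyperparameters. Apart from textbook facts, the only result we quote is the general drift and minorization theorem of Rosenthal (1995). The original proofs of Jin and Tan are in a supplement that we have not consulted, so our comparison of methods rests on their main text and on the related proof just described.

Section 2 puts the models in a common form and defines the samplers. Section 3 states the results, and section 4 discusses their scope. Complete proofs are in section 5.

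## 2 Bayesian Shrinkage Models and Their Gibbs Samplers

Fix $n,p\ge1$, a response $Y\in\mathbb R^n$ and an arbitrary $n\times p$ matrix $X$. The general shrinkage model is

$$
\begin{aligned}
Y\mid\beta,\sigma^2&\sim \mathcal N_n(X\beta,\sigma^2I_n), &\qquad \beta\mid\eta,\sigma^2&\sim\mathcal N_p(0,\sigma^2\Sigma_\eta),\\
\eta&\sim p(\eta), &\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi).
\end{aligned}\tag{2.1}
$$

Here $p(\eta)$ is a probability density on $\mathbb R_+^s$, and $\Sigma_\eta$ is positive definite. The prior on $\sigma^2$ is the possibly improper density $(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$, with $\alpha,\xi\ge0$. We assume throughout that

$$
Y\ne0\quad\text{or}\quad\xi>0. \tag{2.2}
$$

Nothing is lost by this, since otherwise there is no posterior distribution (Lemma 1).

Write $\theta=(\beta,\sigma^2)$. We use $\pi$ for the posterior and for its marginals and conditionals, and we suppress $Y$. Let $\|\cdot\|$ denote the Euclidean norm, and put

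$$
\nu=n+p+2\alpha,\qquad R(\beta,\eta)=\|Y-X\beta\|^2+\beta^T\Sigma_\eta^{-1}\beta+2\xi .
$$

For each $\eta$,

$$
\pi(\theta\mid\eta)\propto(\sigma^2)^{-\nu/2-1}\exp\{-R(\beta,\eta)/(2\sigma^2)\}. \tag{2.3}
$$

The right side is integrable. Indeed, integrating over $\sigma^2$ leaves a multiple of $R^{-\nu/2}$, where $\nu>p$, and $R$ is strictly positive by (2.2) and grows quadratically in $\beta$.

The 2BG and 3BG chains on $\mathbb R^p\times\mathbb R_+$ have the respective transition densities

$$
k(\theta_0,\theta_1)=\int\pi(\theta_1\mid\eta)\,\pi(\eta\mid\theta_0)\,d\eta, \tag{2.4}
$$

$$
\tilde k(\theta_0,\theta_1)=\int\pi(\beta_1\mid\sigma_1^2,\eta)\,\pi(\sigma_1^2\mid\beta_0,\eta)\,\pi(\eta\mid\theta_0)\,d\eta. \tag{2.5}
$$

Both leave $\pi(\theta)$ invariant. Let $P$ and $\tilde P$ denote their Markov operators on $L^2(\pi)$. Restricting to functions of mean zero removes one dimension, and does not affect whether an operator is compact, Hilbert–Schmidt or trace-class.

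We will also use the standardized coefficients $u=\beta/\sigma$. The prior density $q(u,\eta)$ of $(u,\eta)$ given $\sigma^2$ is proper and does not depend on $\sigma^2$. Hence the posterior density of $(\sigma^2,u,\eta)$ is proportional to

$$
(\sigma^2)^{-n/2-\alpha-1}e^{-\xi/\sigma^2}\;e^{-\|Y/\sigma-Xu\|^2/2}\;q(u,\eta). \tag{2.6}
$$

### 2.1 Lasso-type Priors

Let $\lambda_1,\dots,\lambda_s>0$. Let $L_1,\dots,L_s$ be matrices with $p$ columns whose null spaces intersect in $\{0\}$. Then

$$
N(u)=\sum_{j=1}^s\lambda_j\|L_ju\|
$$

is a norm. We call $\pi(\beta\mid\sigma^2)\propto e^{-N(\beta/\sigma)}$ a *lasso-type prior*. Its mixture representation comes from the classical integral (Andrews and Mallows, 1974)

$$
\int_0^\infty\frac1{\sqrt{2\pi t}}\exp\Big(-\frac{a^2}{2t}-\frac{\lambda^2t}2\Big)dt=\frac{e^{-\lambda a}}\lambda,\qquad a\ge0,\ \lambda>0 .
$$

By this identity,

$$
g_\lambda(t\mid a)=\frac{\lambda}{\sqrt{2\pi t}}\exp\Big\{-\frac{(a-\lambda t)^2}{2t}\Big\},\qquad t>0, \tag{2.7}
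$$

is a probability density. Differentiating the identity in $\lambda$ gives

$$
\int_0^\infty\lambda^2t\,g_\lambda(t\mid a)\,dt=1+\lambda a. \tag{2.8}
$$

Now define

$$
q(u,\eta)\ \propto\ e^{-N(u)}\prod_{j=1}^s g_{\lambda_j}(\eta_j\mid\|L_ju\|)\ \propto\ \exp\Big(-\sum_{j=1}^s\frac{\|L_ju\|^2}{2\eta_j}\Big)\prod_{j=1}^s\eta_j^{-1/2}e^{-\lambda_j^2\eta_j/2}.
$$

The first expression shows that $q$ is proper, with $u$-marginal proportional to $e^{-N(u)}$. The second shows that we have a case of (2.1), with

$$
\Sigma_\eta^{-1}=\sum_{j=1}^s\frac{L_j^TL_j}{\eta_j},\qquad p(\eta)\propto\det(\Sigma_\eta)^{1/2}\prod_{j=1}^s\eta_j^{-1/2}e^{-\lambda_j^2\eta_j/2}. \tag{2.9}
$$

The likelihood does not involve $\eta$, so

$$
\pi(\eta\mid\theta)=\prod_{j=1}^sg_{\lambda_j}(\eta_j\mid a_j),\qquad\text{where } a_j=a_j(\theta)=\|L_j\beta\|/\sigma . \tag{2.10}
$$

For $a_j>0$, this is the usual update $1/\eta_j\sim\text{Inverse-Gaussian}(\lambda_j/a_j,\lambda_j^2)$.

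**Lemma 1.** *Under a lasso-type prior, the posterior is proper if and only if (2.2) holds.*

### 2.2 The Group, Sparse Group and Fused Lasso

Let $G_1,\dots,G_K$ be a partition of the covariates. The three models correspond to the following choices.

| Model | The vectors $L_j\beta$ | $s$ | $\eta$ in Jin and Tan (2019) |
|---|---|---|---|
| Group lasso | $\beta_{G_1},\dots,\beta_{G_K}$ | $K$ | $\tau^2$ |
| Sparse group lasso | $\beta_{G_1},\dots,\beta_{G_K}$ and $\beta_1,\dots,\beta_p$ | $K+p$ | $(\tau^2,\gamma^2)$ |
| Fused lasso | $\beta_1,\dots,\beta_p$ and $\beta_2-\beta_1,\dots,\beta_p-\beta_{p-1}$ | $2p-1$ | $(\tau^2,\omega^2)$ |

Within a model, terms of the same kind share one penalty parameter. With these choices, (2.9) gives the hierarchies (2.6), (2.10) and (2.14) of Jin and Tan, and our $k$ and $\tilde k$ are their transition densities. (Their display (2.14) has $\lambda_i$ where their sampler has $\lambda_i^2$. This is immaterial here, since the penalty parameters are arbitrary.)

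## 3 Spectral Properties from a Chi-squared Pivot

The following restatement of the full conditional of $\sigma^2$ underlies all three theorems. For any real $\nu>0$, we write $\chi^2_\nu$ for the Gamma distribution with shape $\nu/2$ and rate $1/2$.

**Lemma 2.** *In model (2.1), the conditional distribution of $W=R(\beta,\eta)/\sigma^2$ given $(\beta,\eta)$ is $\chi^2_\nu$. Consequently, under a lasso-type prior, $S=\sum_ja_j^2/\eta_j$ satisfies*

$$
E(S\mid\eta)\le\nu\quad\text{and}\quad E(e^{S/4}\mid\eta)\le2^{\nu/2}\qquad\text{for every }\eta. \tag{3.1}
$$

Theorem 1 below comes from the exponential moment in (3.1), and Theorem 2 from the first moment. Theorem 3 uses the fact that 3BG updates $\sigma^2$ by redrawing $W$.

### 3.1 The Two-block Gibbs Sampler

**Theorem 1.** *For every lasso-type prior and all $\alpha,\xi\ge0$, the operator $P$ is trace-class, and hence Hilbert–Schmidt. Moreover,*

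$$
\operatorname{tr}P\le2^{\nu/2}\,3^{s/2}.
$$

**Theorem 2.** *For every lasso-type prior and all $\alpha,\xi\ge0$, the 2BG chain is geometrically ergodic. More precisely, there are $C<\infty$ and $\rho<1$, depending only on $\nu$ and $s$, such that*

$$
\|P^m(\theta,\cdot)-\pi\|_{\rm TV}\le C\,\{1+N(\beta/\sigma)\}\,\rho^m\qquad\text{for every }\theta\text{ and every }m\ge1 .
$$

**Remark 1.** Since $k>0$, Theorem 1 already yields a spectral gap, and hence geometric convergence from almost every starting point (Roberts and Rosenthal, 1997). We prove Theorem 2 directly in order to cover every starting point, including those at which some coefficients are exactly zero.

### 3.2 The Three-block Gibbs Sampler

The next result is not restricted to lasso-type priors.

**Theorem 3.** *For every model of the form (2.1) with a proper posterior, the operator $\tilde P$ is not compact. In particular, it is not Hilbert–Schmidt.*

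### 3.3 Consequences for the Three Models

Applying Theorems 1–3 to the table in section 2.2 gives the three assertions of the introduction, together with the cases left open there.

**Corollary 1.** *Consider the Bayesian group lasso, sparse group lasso or fused lasso, with any design matrix, any positive penalty parameters and any $\alpha,\xi\ge0$ for which the posterior is proper. The 2BG chain is geometrically ergodic and its operator is trace-class. The 3BG operator is not compact, and hence not Hilbert–Schmidt.*

## 4 Discussion

In the proofs of Theorems 1 and 2, the matrices $L_j$ matter only through the identity $S=\beta^T\Sigma_\eta^{-1}\beta/\sigma^2$. This is why the non-diagonal precision matrix of the fused lasso causes no difficulty. For the same reason, overlapping groups and fused penalties on arbitrary graphs are covered. Similarly, $X$, $Y$ and $\xi$ enter only through nonnegative terms of $W$ that we discard, so $\xi=0$ needs no separate treatment.

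Our bounds do not depend on the entries of $X$ and $Y$ or on the penalty parameters, but they deteriorate quickly with the dimension. They therefore do not explain the fast mixing that Jin and Tan observed for very large $p$. Nor does the contrast between Theorems 1 and 3, by itself, order the convergence rates of the two chains.

## 5 Supplementary Materials: Proofs

### 5.1 Proof of Lemma 1

By (2.6), the posterior is proper exactly when

$$
\int_0^\infty(\sigma^2)^{-n/2-\alpha-1}e^{-\xi/\sigma^2}Z(\sigma)\,d\sigma^2<\infty,\qquad\text{where } Z(\sigma)=E_q\,e^{-\|Y/\sigma-Xu\|^2/2}\le1 .
$$

The integral always converges at infinity, and it converges at zero if $\xi>0$. If $Y\ne0$, choose $\delta>0$ such that $\delta\|Xu\|\le N(u)/2$ for all $u$. The inequality $x^2/2\ge\delta x-\delta^2/2$ and the triangle inequality give

$$
Z(\sigma)\le e^{\delta^2/2-\delta\|Y\|/\sigma}\,E_q\,e^{N(u)/2}.
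$$

The last expectation is finite, so the integral again converges at zero. If $Y=0$ and $\xi=0$, then $Z$ is a positive constant and the integral diverges, for any model of the form (2.1). ∎

### 5.2 Proof of Lemma 2

Fix $(\beta,\eta)$ and substitute $w=R/\sigma^2$ in (2.3). The resulting density is proportional to $w^{\nu/2-1}e^{-w/2}$, which is the $\chi^2_\nu$ density. It does not depend on $\beta$, so $W\sim\chi^2_\nu$ given $\eta$ alone as well. Thus $E(W\mid\eta)=\nu$ and $E(e^{W/4}\mid\eta)=2^{\nu/2}$. Finally, (2.9) gives $S=\beta^T\Sigma_\eta^{-1}\beta/\sigma^2\le W$. ∎

### 5.3 Proof of Theorem 1

We begin with the standard trace formula for data augmentation (Khare and Hobert, 2011; Qin et al., 2019). Let $Th(\theta)=E\{h(\eta)\mid\theta\}$, acting between the $L^2$ spaces of the two posterior marginals. Its adjoint is $T^*f(\eta)=E\{f(\theta)\mid\eta\}$, so $P=TT^*$. The kernel of $T$ is $\pi(\theta,\eta)/\{\pi(\theta)\pi(\eta)\}$, and its squared $L^2$ norm under the product of the marginals is

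$$
I=\iint\pi(\eta\mid\theta)\,\pi(\theta\mid\eta)\,d\theta\,d\eta .
$$

If $I<\infty$, then $T$ is Hilbert–Schmidt, and so $P$ is trace-class with trace $I$.

For real $a$ and $b$ we have $(a-b)^2\ge b^2/3-a^2/2$, because the difference is $(3a-2b)^2/6$. Apply this with $a=a_j$ and $b=\lambda_j\eta_j$ to each factor of (2.10). This gives

$$
\pi(\eta\mid\theta)\le e^{S/4}\prod_{j=1}^s\frac{\lambda_j}{\sqrt{2\pi\eta_j}}\,e^{-\lambda_j^2\eta_j/6}.
$$

On the right, only $S$ depends on $\theta$. Integrating first against $\pi(\theta\mid\eta)\,d\theta$ and using (3.1), we obtain

$$
I\le2^{\nu/2}\prod_{j=1}^s\int_0^\infty\frac{\lambda_j}{\sqrt{2\pi t}}\,e^{-\lambda_j^2t/6}\,dt=2^{\nu/2}\,3^{s/2}. \qquad ∎
$$

### 5.4 Proof of Theorem 2

We use Theorem 12 of Rosenthal (1995) in the following form. Let $P$ be a Markov kernel with invariant distribution $\pi$, and let $V$ be a finite nonnegative measurable function. Suppose that

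- $PV\le\gamma V+b$ for some $\gamma\in(0,1)$ and $b<\infty$;
- $P(\theta,\cdot)\ge\varepsilon Q(\cdot)$ whenever $V(\theta)\le d$, for some $d>2b/(1-\gamma)$, some $\varepsilon>0$ and some probability measure $Q$.

Then $\|P^m(\theta,\cdot)-\pi\|_{\rm TV}\le C\{1+V(\theta)\}\rho^m$ for all $\theta$ and $m$, where $C<\infty$ and $\rho<1$ depend only on $(\gamma,b,d,\varepsilon)$.

Take $V(\theta)=N(\beta/\sigma)=\sum_j\lambda_ja_j$. Since $2\lambda_ja_j\le a_j^2/\eta_j+\lambda_j^2\eta_j$, the first bound in (3.1) gives

$$
2E(V\mid\eta)\le\nu+\sum_j\lambda_j^2\eta_j .
$$

Averaging over $\pi(\eta\mid\theta)$ and using (2.8), we get the drift condition

$$
PV\le\tfrac12V+\tfrac12(\nu+s).
$$

For the minorization we compare the latent densities, as Khare and Hobert (2013) did for the lasso. Put $d=3(\nu+s)$. If $V(\theta)\le d$, then $a_j\le d/\lambda_j$ for all $j$. By (2.7), $e^{-\lambda a}g_\lambda(t\mid a)$ is decreasing in $a\ge0$. Hence

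$$
\pi(\eta\mid\theta)\ \ge\ \prod_{j=1}^s e^{-\lambda_ja_j}g_{\lambda_j}(\eta_j\mid a_j)\ \ge\ e^{-sd}\prod_{j=1}^sg_{\lambda_j}(\eta_j\mid d/\lambda_j).
$$

The last product is a probability density in $\eta$ that does not depend on $\theta$. Substituting it into (2.4) gives the minorization with $\varepsilon=e^{-sd}$. All four constants depend only on $\nu$ and $s$. ∎

### 5.5 Proof of Theorem 3

Run one step of the 3BG chain from $\theta_0\sim\pi$. Let $\eta$ be the latent draw, and put $u=\beta_0/\sigma_0$. By Lemma 2, the new variance is $\sigma_1^2=R(\beta_0,\eta)/W'$, where $W'\sim\chi^2_\nu$ is independent of $(\theta_0,\eta)$. Since $R(\beta_0,\eta)\ge\sigma_0^2\,u^T\Sigma_\eta^{-1}u$, we have $\sigma_1\ge\sigma_0$ whenever $W'\le u^T\Sigma_\eta^{-1}u$.

The pair $(\theta_0,\eta)$ follows the posterior. By (2.6), the density of $(u,\eta)$ given $\sigma_0$ is $e^{-\|Y/\sigma_0-Xu\|^2/2}q(u,\eta)$ divided by a normalizing constant that is at most one. For $\sigma_0\ge1$, this density is therefore at least $e^{-\|Y\|^2-\|Xu\|^2}q(u,\eta)$. It follows that, for $\sigma_0\ge1$,

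$$
\Pr(\sigma_1\ge\sigma_0\mid\sigma_0)\ \ge\ c:=\iint\Pr\big(\chi^2_\nu\le u^T\Sigma_\eta^{-1}u\big)\,e^{-\|Y\|^2-\|Xu\|^2}q(u,\eta)\,du\,d\eta\ >\ 0. \tag{5.1}
$$

We finish with the usual test of compactness on normalized indicators. For $r\ge1$, let $B_r=\{\theta:\sigma>r\}$. By (2.6), $\pi(B_r)>0$, so $f_r=\mathbf 1_{B_r}/\sqrt{\pi(B_r)}$ is a unit vector in $L^2(\pi)$. For every $h\in L^2(\pi)$,

$$
|\langle f_r,h\rangle|\le\|h\mathbf 1_{B_r}\|_{L^2(\pi)}\to0\qquad\text{as }r\to\infty,
$$

so $f_r\to0$ weakly. If $\tilde P$ were compact, then $\tilde Pf_r$ would tend to zero in norm. But (5.1) gives

$$
\langle f_r,\tilde Pf_r\rangle=\Pr(\sigma_1>r\mid\sigma_0>r)\ge c\qquad\text{for all }r\ge1 .
$$

Thus $\tilde P$ is not compact. Hilbert–Schmidt operators are compact, so $\tilde P$ is not Hilbert–Schmidt. ∎
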